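# Aggregation with few segments or few linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyper-sparse aggregates of Gaïffas and Lecué mimic the best of $M$ functions at the optimal rate $(\log M)/n$, and take their values in the $\binom M2$ segments between these functions. We determine what is lost with a smaller range. Let a procedure take its values in a union of linear spaces $V$ of arbitrary functions, fixed in advance, and put $\kappa=M^2/\sum_V(\dim V)^2$. For $\kappa$ between an absolute constant and $M$, the best residue at confidence $1-e^{-x}$ in bounded regression is of order
$$\frac{\log M}{n}+\sqrt{\frac{\log\kappa+x}{n}}.$$
Thus $M^{2-\varepsilon}$ segments, wherever they are placed, do no better than a selector. The bound is attained by a two-coefficient aggregate confined to the edges of a graph. For every graph, we show that the optimal rate is determined by its independence number. If the design is known, the answer changes to $(\log M+\kappa x)/n$, for $n\ge\kappa^2x$ and $\kappa\lesssim M/\log^2M$.

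## 1 Introduction

### 1.1 Motivations

A procedure that selects one element of a dictionary $F=\{f_1,\dots,f_M\}$ cannot mimic the best element faster than $\sqrt{(\log M)/n}$ (Juditsky, Rigollet and Tsybakov, 2008). The optimal rate is $(\log M)/n$ (Tsybakov, 2003). Gaïffas and Lecué (2009) reach it with two non-zero coefficients, by reducing the convex hull used in Lecué and Mendelson (2009) to the union $\operatorname{seg}(F)$ of the segments between elements of $F$. The star algorithm of Audibert (2008) also has values in $\operatorname{seg}(F)$. So does, in fixed design, the two-step greedy algorithm of Dai, Rigollet and Zhang (2012). Even the midpoints of the segments are enough (Saad and Blanchard, 2021; Kanade, Rebeschini and Vaškevičius, 2022).

The number of coefficients cannot be lowered, but the range still has about $M^2/2$ pieces. One could keep only some of the segments. One could also use segments between new, well-chosen functions, or a few linear models of moderate dimension. The lower bound for selectors does not apply to such ranges. Nor do the lower bounds for non-convex classes of Lee, Bartlett and Williamson (1998) and Mendelson (2008). These compare a procedure with the best element of its own range, and indeed $\operatorname{seg}(F)$ is not convex.

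Theorem 1 gives the minimax rate for all such reductions. It depends on the number $N$ of models and on their dimension $D$ only through $ND^2$. Up to constants, nothing improves on splitting $F$ into groups and using the segments within each group. Theorem 2 gives the minimax rate for every prescribed set of segments of $F$. Theorem 3 treats a known design. In that case other models do better than groups, and at fixed confidence the optimal rate survives a reduction by a factor of order $\log M$, but no more.

### 1.2 The model

We observe $n$ independent copies of $(X,Y)\sim\nu$, where $X\in\Omega$ has law $\mu$ and $|Y|\le1$. The dictionary consists of $M\ge 2$ functions bounded by $1$, with repetitions allowed. We write $R(f)=\mathbb E(Y-f(X))^2$ and $f_0=\mathbb E(Y\mid X=\cdot)$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The empirical risk and norm are $R_n$ and $\|\cdot\|_n$.

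A procedure $\tilde f$, possibly randomized, has *residue $r$ at level $x$* if, for every $\nu$,
$$\mathbb P\Big(R(\tilde f)\le\min_{f\in F}R(f)+r\Big)\ge1-e^{-x}.\tag{1}$$
Unless stated otherwise, $2\le x\le n$ and $\log M\le n$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We put $\operatorname{sgn}(0)=1$, and write $d_H$ for the Hamming distance.

## 2 Aggregation with a small range

### 2.1 The problem

**Definition 1.** A *collection of models* is a finite family $\mathcal V$ of finite-dimensional linear spaces of functions on $\Omega$. Its *weight* is $\sum_{V\in\mathcal V}(\dim V)^2$. For a dictionary $F$, take the infimum of the residues at level $x$ over all procedures with values in the union of some collection of weight at most $W$. We denote the supremum of this quantity over $F$ by $r_n(M,W,x)$.

The collection may depend on $F$, $n$ and $x$, but not on the data or on the randomization. Its functions need not be bounded or lie in the span of $F$.

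A selector needs weight at most $M$. A range of $N$ functions needs at most $N$, and a union of $N$ segments at most $4N$. Both $\operatorname{conv}(F)$ and $\operatorname{seg}(F)$ are covered with weight of order $M^2$.

**Question 1.** *What is the best residue when the weight is smaller than $M^2$?*

**Theorem 1.** *Let $M\le W\le M^2/1600$ and $\kappa=M^2/W$. Then*
$$r_n(M,W,x)\asymp\frac{\log M}{n}+\sqrt{\frac{\log\kappa+x}{n}}.\tag{2}$$

The rate does not depend on how the weight is spent.

**Corollary 1.** *Provided $\kappa\ge1600$, the minimax residue is of order (2) in each of the following classes of procedures:*

1. *at most $N\ge M$ possible outputs, with $\kappa=M^2/N$;*
2. *values in $N\ge2M$ segments with arbitrary endpoints, with $\kappa=M^2/(4N)$;*
3. *values in $N$ models of dimension at most $D$, where $D$ is even and $ND\ge4M$, with $\kappa=M^2/(ND^2)$.*

**Remark 1.** The set $\operatorname{seg}(F)$ therefore cannot be thinned by more than a constant factor without losing the rate $1/n$. The centre of the star-shaped aggregate must also be free to vary widely. If it is chosen among $L\le M/6400$ fixed functions, in $F$ or not, the worst-case residue is at least $c\sqrt{\log(M/L)/n}$.

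### 2.2 The graph aggregate

Let $\Gamma$ be a graph on $\{1,\dots,M\}$, and let $\alpha$ be the largest size of an independent set of $\Gamma$. Write $i\simeq j$ when $i$ and $j$ are equal or adjacent.

**Definition 2 (Graph aggregate).** Compute
$$(\hat\imath,\hat\jmath)\in\operatorname*{argmin}_{i\simeq j}\Big\{\frac{R_n(f_i)+R_n(f_j)}2-\frac18\|f_i-f_j\|_n^2\Big\},$$
and return $\tilde f_\Gamma=(f_{\hat\imath}+f_{\hat\jmath})/2$.

This is the $Q$-aggregation criterion of Dai, Rigollet and Zhang (2012) and Lecué and Rigollet (2014), restricted to the vertices and edge midpoints of $\Gamma$. It does not depend on $x$.

**Theorem 2.** *For all $n\ge1$ and $x\ge2$, the graph aggregate has residue at most*
$$C\Big(\frac{\log M+x}{n}+\mathbf 1_{\alpha\ge2}\sqrt{\frac{\log\alpha+x}{n}}\Big).$$
*If $\alpha\ge2$, $x\le n$ and $\log M\le n$, this order is minimax among all procedures $\sum_j\theta_jf_j$, with $\theta\in\mathbb R^M$, whose non-zero coefficients form a clique of $\Gamma$.*

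**Remark 2.** Aggregating within cliques and then selecting among the results gives the clique cover number in place of $\alpha$, which can be much larger. For a typical graph, $\alpha$ is of order $\log M$, while the clique cover number is of order $M/\log M$.

The independence number also governs online learning with feedback graphs (Mannor and Shamir, 2011). There the graph restricts the observations, whereas here it restricts the outputs.

### 2.3 Known design

Define $r_n^{\rm known}(M,W,x)$ as in Definition 1, with the supremum taken over $(F,\mu)$. The collection and the procedure may now depend on $\mu$, and (1) is required only for laws with marginal $\mu$.

**Theorem 3.** *Let $M\le W\le M^2/1600$ and $\kappa=M^2/W$. Then*
$$r_n^{\rm known}(M,W,x)\ge c\Big(\frac{\log M}{n}+\min\Big\{\frac{\kappa x}{n},\sqrt{\frac xn}\Big\}\Big).$$
*If moreover $W\ge800M\log^2M$, then*
$$r_n^{\rm known}(M,W,x)\le C\,\frac{\log M+\kappa x}{n}.$$
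*The two bounds match when $n\ge\kappa^2x$.*

Hence, for fixed $x$ and $\log M=o(\sqrt n)$, the optimal rate is attainable if and only if $W$ is at least of order $M^2/\log M$.

The upper bound rests on the following observation. If $\langle u,g'-g''\rangle\ne0$, the derivative of $R$ in the direction $u$ cannot vanish at both $g'$ and $g''$. So one of these two functions can be improved without mixing it with the other. Blocking a planar Delaunay graph with linearly many points is a related problem (Aronov, Dulieu and Hurtado, 2011; Aichholzer et al., 2013).

**Remark 3.** We have not optimized the constant $1600$. We also do not determine $r_n^{\rm known}$ in two regimes. The first is $W<800M\log^2M$. The second is $n<\kappa^2x$ with $x<\log\kappa$, where the second term lies between $\sqrt{x/n}$ and $\sqrt{(\log\kappa)/n}$, up to constants.

## 3 Proofs of the main results

### 3.1 Proof of Theorem 1 and Corollary 1

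The lower bound $c(\log M)/n$ is Lemma 2 in the Appendix. For the other term, take $\Omega_M=\{-1,0,1\}^M$ and $f_j(z)=z_j$. Fix a collection $\mathcal V$ of weight at most $W$. We shall find about $\kappa^{1/3}$ elements of $F$, and a family of laws, on which $\mathcal V$ does no better than a selector among these elements.

Call an ordered pair $(B,B')$ of disjoint sets of coordinates *separated* if there are laws $\nu^0,\nu^+,\nu^-$ of $(X,Y)$, with $Y\in\{-1,1\}$, satisfying the following.

- Under $\nu^0$, the coordinates of $X$ in $B\cup B'$ equal $Y$.
- Under $\nu^+$, those in $B$ equal $Y$ and those in $B'$ vanish.
- Under $\nu^-$, those in $B$ vanish and those in $B'$ equal $Y$.
- For every $g\in\bigcup\mathcal V$, the three corresponding risks satisfy
$$R^0(g)\ge\tfrac14\quad\text{or}\quad R^+(g)\ge1\quad\text{or}\quad R^-(g)\ge1.\tag{3}$$

**Proposition 1.** *For every $q\ge2$ and every collection of weight at most $W$ on $\Omega_q$, all but at most $360W$ ordered pairs $(\{i\},\{j\})$, $i\ne j$, are separated.*

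*Proof.* Under $\nu^0_{ij}$, let $X$ be uniform on $\{z\in\{-1,1\}^q:z_i=z_j\}$, and let $Y$ be the common value of these two coordinates. Say that $V$ *fits* $\{i,j\}$ if some $g\in V$ has risk less than $1/4$ under $\nu^0_{ij}$.

*Step 1: a model of dimension $D\ge1$ fits fewer than $90D$ disjoint pairs.* Suppose that $g_1,\dots,g_m\in V$ fit disjoint pairs $\{i_s,j_s\}$, where $m\ge D$. A wrong sign costs a loss of at least $1$. So $\operatorname{sgn}g_s(X)\ne Y$ has probability less than $1/4$ under $\nu^0_{i_sj_s}$. For $Z$ uniform on $\{-1,1\}^q$, this gives
$$\mathbb E\sum_{s=1}^m\frac{Z_{i_s}+Z_{j_s}}2\,\operatorname{sgn}g_s(Z)>\frac m4.$$

The vectors $(g_s(z))_{s\le m}$ lie in a subspace of $\mathbb R^m$ of dimension at most $D$. By Theorem 5, they have at most $(em/D)^D$ sign patterns. For each fixed pattern, the sum above is subgaussian with variance proxy $m/2$. The maximal inequality for subgaussian variables then yields
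$$m/4<\sqrt{mD\log(em/D)}.$$
Thus $u=m/D$ satisfies $u<16(1+\log u)$, which forces $u<90$.

Let $I(V)$ be the union of a maximal family of disjoint pairs fitted by $V$. Then $|I(V)|\le180\dim V$, and $I(V)$ meets every pair fitted by $V$. Let $E_i$ be the linear span of the models $V$ with $i\in I(V)$. We have
$$\sum_{i=1}^q\dim E_i\le\sum_{V\in\mathcal V}|I(V)|\dim V\le180W.\tag{4}$$

*Step 2: counting arcs.* For $i\ne j$, draw an arc $i\to j$ if some $v_j\in E_i$ satisfies
$$z_jv_j(z)>0\quad\text{whenever } z_i=0\text{ and }z_j\ne0.$$
For fixed $i$, these functions $v_j$ are linearly independent. Indeed, given coefficients $\omega_j$ that are not all zero, set $z_j=\operatorname{sgn}\omega_j$ when $\omega_j\ne0$, and set all other coordinates to $0$. Then $\sum_j\omega_jv_j(z)>0$.

So at most $\dim E_i$ arcs leave $i$. By (4), there are at most $180W$ arcs.

*Step 3: a pair with no arc in either direction is separated.* Apply Theorem 6 to the functions $z\mapsto z_jv(z)$, $v\in E_i$, on the set $\{z_i=0,\ z_j\ne0\}$. Since $i\not\to j$, we get a law of $X$ on this set such that, with $Y$ the $j$-th coordinate of $X$,
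$$\mathbb E\,Yv(X)=0\quad\text{for all }v\in E_i.$$
Call the resulting joint law $\nu^-$. Every $v\in E_i$ has $R^-(v)=1+\mathbb Ev(X)^2\ge1$. In the same way, $j\not\to i$ gives a law $\nu^+$ with $R^+\ge1$ on $E_j$.

Take $\nu^0=\nu^0_{ij}$. If $g\in V$ and $R^0(g)<1/4$, then $I(V)$ contains $i$ or $j$, so $g\in E_i\cup E_j$. This proves (3). ∎

**Lower bound.** Put $k=\lfloor\frac13\log_2(\kappa/200)\rfloor$, $K=2^k$ and $q=\lfloor2M/K\rfloor$. Since $1600\le\kappa\le M$, we have $k\ge1$, $k\asymp\log\kappa$ and $M\ge2K$. In particular $q-1\ge M/K$.

Let $B_1,\dots,B_q$ be disjoint subsets of $\{1,\dots,M\}$ of size $K/2$. Define $\iota:\Omega_q\to\Omega_M$ by copying $z_i$ into all the coordinates in $B_i$ and setting the unused coordinates to $0$. The spaces $\{g\circ\iota:g\in V\}$ form a collection of weight at most $W$ on $\Omega_q$. If $(\{i\},\{j\})$ is separated for this collection, pushing the three laws forward by $\iota$ shows that $(B_i,B_j)$ is separated for $\mathcal V$.

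Apply Proposition 1 and average over all choices of $B_1,\dots,B_q$. A uniformly random pair of disjoint sets of size $K/2$ then fails to be separated with probability at most
$$\frac{360W}{q(q-1)}\le\frac{360K^2}{\kappa}.$$

Now draw a uniformly random injection $a:\{-1,1\}^k\to\{1,\dots,M\}$, and set $B_t^\pm=\{a(\tau):\tau_t=\pm1\}$ for $t\le k$. Each $(B_t^+,B_t^-)$ is a uniformly random pair of disjoint sets of size $K/2$. Since
$$360kK^2/\kappa\le180K^3/\kappa<1,$$
there is an injection for which all $k$ pairs are separated.

The corresponding laws $\nu_t^0,\nu_t^\pm$ and the functions $f_{a(\tau)}$ satisfy the assumptions of Lemma 1, with $\mathcal G=\bigcup\mathcal V$. So the residue is at least $c\sqrt{(k+x)/n}$. This proves the lower bounds in Theorem 1 and Corollary 1.

**Upper bound.** Split $F$ into $\lceil M/s\rceil$ groups of size at most $s=\lfloor W/M\rfloor$. Let $\Gamma$ join the pairs within each group, so that $\alpha\le4\kappa$. The graph aggregate has at most $Ms\le W$ possible outputs, and each lies on a line. Theorem 2 now gives (2) and the first case of Corollary 1.

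For the third case, put $t=\lfloor ND/(4M)\rfloor\ge1$ and use groups of size at most $tD/2\le M$. Their number is
$$\alpha=\lceil2M/(tD)\rceil\le4M/(tD)\le32\kappa.$$
Cut each group into at most $t$ parts of size at most $D/2$. Take as models the spans of one or two parts of the same group. There are at most $\alpha t^2\le N$ of them, and they contain every output of $\tilde f_\Gamma$. The choice $D=2$ gives the second case. ∎

### 3.2 Proof of Theorem 2

**Upper bound.** Let $f_*$ minimize $R$ over $F$, and put
$$\Delta_i=R(f_i)-R(f_*),\qquad\hat\Delta_i=R_n(f_i)-R_n(f_*),$$
$$d_{ij}=\|f_i-f_j\|,\qquad\hat d_{ij}=\|f_i-f_j\|_n.$$
Let $\phi^2=(\log M+x)/n$, $\psi=\mathbf 1_{\alpha\ge2}\sqrt{(\log\alpha+x)/n}$ and $\rho=\phi^2+\psi$. Define
$$\gamma=\max_{i\simeq j}\big\{d_{ij}^2/16-\Delta_i-\Delta_j\big\}.$$
The pair $(*,*)$ shows that $\gamma\ge0$. If $\gamma$ is large, some allowed midpoint is much better than $f_*$. If $\gamma$ is small, the good functions lie in $\alpha$ small balls. The proof balances these two effects.

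The losses of $f_i$ and $f_j$ differ by at most $4|f_i-f_j|$, and $(f_i-f_j)^2\le2|f_i-f_j|$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}/2$, all $i,j$ satisfy
$$|(\hat\Delta_i-\hat\Delta_j)-(\Delta_i-\Delta_j)|+|\hat d_{ij}^2-d_{ij}^2|\le C(\phi d_{ij}+\phi^2).\tag{5}$$

For $m\ge0$, let $L_m=\{i:\Delta_i\le2^m\rho\}$. Let $I_m$ be a maximal independent subset of $L_m$ containing $*$. These sets are deterministic, and $|I_m|\le\alpha$. Apply Hoeffding's inequality to each $j\in I_m$, with failure probability $e^{-x-m-2}/\alpha$. With probability at least $1-e^{-x}/2$,
$$|\hat\Delta_j-\Delta_j|\le C\psi\sqrt{m+1}\quad\text{for all }m\ge0\text{ and }j\in I_m.\tag{6}$$
If $\alpha=1$, then $I_m=\{*\}$ and (6) is trivial.

Assume (5) and (6). Given $i$, take the least $m$ with $i\in L_m$, so that $2^m\rho\le\rho+2\Delta_i$. By maximality, some $j\in I_m$ satisfies $i\simeq j$. Then $d_{ij}^2\le16(\gamma+2^{m+1}\rho)$, and
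$$|\hat\Delta_i-\Delta_i|\le C\big(\phi\sqrt{\gamma+2^m\rho}+\rho\sqrt{m+1}\big)\le\tfrac16(\gamma+2^m\rho)+C'\rho.$$
Together with (5), this gives, for all $i,j$,
$$|\hat\Delta_i-\Delta_i|\le\tfrac13(\gamma+\Delta_i)+C\rho,\qquad|\hat d_{ij}^2-d_{ij}^2|\le\tfrac13d_{ij}^2+C\rho.$$

The graph aggregate minimizes $Q_{ij}=\frac12(\hat\Delta_i+\hat\Delta_j)-\frac18\hat d_{ij}^2$. At a pair attaining $\gamma$,
$$Q_{ij}\le\tfrac23(\Delta_i+\Delta_j)-\tfrac1{12}d_{ij}^2+\tfrac13\gamma+C\rho\le-\tfrac23\gamma+C\rho.$$
At any pair, the parallelogram identity gives
$$Q_{ij}\ge\tfrac13(\Delta_i+\Delta_j)-\tfrac16d_{ij}^2-\tfrac13\gamma-C\rho=\tfrac23\Big[R\Big(\frac{f_i+f_j}2\Big)-R(f_*)\Big]-\tfrac13\gamma-C\rho.$$
Apply the second bound at $(\hat\imath,\hat\jmath)$ and compare it with the first. We obtain $R(\tilde f_\Gamma)-R(f_*)\le3C\rho$.

**Lower bound.** Let $k=\lfloor\log_2\alpha\rfloor$ and $\Omega=\{0\}\cup(\{1,\dots,k\}\times\{-1,1\})$. On $2^k$ independent vertices, place the functions $f_\tau$, $\tau\in\{-1,1\}^k$, defined by $f_\tau(0)=0$ and $f_\tau(t,s)=\mathbf 1_{\tau_t=s}$. Place the zero function on the other vertices. Every allowed output is then a multiple of one $f_\tau$.

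Let $\nu_t^0$ be the point mass at $(X,Y)=(0,0)$, and let $\nu_t^s$ be the point mass at $((t,s),1)$. Every multiple of $f_\tau$ has risk $1$ under $\nu_t^{-\tau_t}$, so Lemma 1 applies. Lemma 2 supplies the term $(\log M)/n$. ∎

### 3.3 Proof of Theorem 3

**Lower bound.** In view of Lemma 2, only the second term needs a proof. Let $\mu$ be uniform on $\{-1,1\}^M$. The coordinate functions $e_1,\dots,e_M$ are orthonormal. Set
$$h=\sqrt{x/(44n)},\qquad a=\min\{1/4,\ \kappa h/65\},\qquad f_j=ae_j.$$
Then $h\le a$. We show that no procedure has residue $ah$, which is the bound claimed. Suppose that one does.

Fix $i\ne j$. Consider the two laws with $Y\in\{-1,1\}$ and regression functions
$$f_0^\pm=a(e_i+e_j)\pm h(e_i-e_j).$$
Since $|f_0^\pm|\le1/2$, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives at most $\frac43\|f_0^+-f_0^-\|^2\le11h^2$ per observation. By Theorem 4(b), some output $g$ has excess risk at most $ah$ under both laws. Comparing $g$ with $f_i$ under the first law and with $f_j$ under the second, we get
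$$\|g-f_0^\pm\|^2\le h^2+(a-h)^2+ah.$$
The average of these two inequalities reads $\|g-a(e_i+e_j)\|^2\le a^2(1-\gamma)$, where $\gamma=h/a$. So the orthogonal projection $P$ onto a model containing $g$ satisfies
$$\|P(e_i+e_j)\|^2\ge1+\gamma.\tag{7}$$

We count the pairs satisfying (7) for one model of dimension $D\ge1$. Put $\pi_{ij}=\langle Pe_i,e_j\rangle$ and $\delta_i=1-\pi_{ii}$. Then
$$\sum_i\pi_{ii}\le D,\qquad\sum_{j\ne i}\pi_{ij}^2\le\pi_{ii}-\pi_{ii}^2\le\delta_i.$$
Order the pair so that $\pi_{ii}\ge\pi_{jj}$. Then (7) forces $\pi_{ii}\ge1/4$, which leaves at most $4D$ values of $i$. Given $i$, (7) reads $\pi_{jj}+2\pi_{ij}\ge\delta_i+\gamma$. So one of the following holds.

- $\pi_{jj}\ge\gamma/2$. This happens for at most $2D/\gamma$ values of $j$.
- $2\pi_{ij}\ge\delta_i+\gamma/2$. This happens for at most $4\delta_i/(\delta_i+\gamma/2)^2\le2/\gamma$ values of $j$.

Hence the model serves at most $16D^2/\gamma$ pairs. Every pair must be served, so $M^2/4\le16W/\gamma$. This means $a/h\ge\kappa/64$, which contradicts the choice of $a$.

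**Upper bound.** We identify functions that agree $\mu$-almost everywhere. Choose $p=2^J\in[400\kappa,800\kappa)$, so that $M/p\ge\log^2M$. We may assume $n\ge C_0px$ for a large constant $C_0$. Otherwise it suffices to output $f_1$, whose excess risk is at most $4$.

*Step 1: the models.* Split $F$ into $p$ non-empty groups of size at most $2M/p$. Place them at the leaves of a complete binary tree of depth $J$. For a node $v$ of depth $m$, let $H_v$ be the span of the functions below $v$, so that $\dim H_v\le2^{1-m}M$. Let $S_v$ be the set of midpoints of two such functions, possibly equal. For $m<J$, put
$$\ell_m=\lceil2^{-m/2}M/p+9\log M\rceil,\qquad\gamma_m=2^{m/4}/(4\sqrt p)\le1.$$
There is a subspace $U_v\subset H_v$ of dimension at most $\ell_m$ whose orthogonal projection $P_v$ satisfies
$$\|P_v(s'-s'')\|\ge\gamma_m\|s'-s''\|\quad\text{for all }s',s''\in S_v.\tag{8}$$
If $\ell_m\ge\dim H_v$, take $U_v=H_v$. Otherwise, note that $\gamma_m^2\le\ell_m/(8\dim H_v)$. By Theorem 7, a random subspace violates (8) with probability at most $M^4e^{-\ell_m/2}<1$.

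The model attached to a leaf is spanned by its group and by the spaces $U_v$ of its ancestors. Its dimension is at most
$$\frac{2M}p+\frac{M}{p(1-2^{-1/2})}+J(9\log M+1)\le\frac{20M}p.$$
So the total weight is at most $400M^2/p\le W$.

*Step 2: splitting the sample.* Use $\lceil n/2\rceil$ observations at the leaves. Use disjoint further samples of size $n_m=\lfloor2^{-m/4}n/16\rfloor$ at the depths $m<J$. These sizes sum to at most $0.4n$, and $n_m\ge C(x+m+2)$ if $C_0$ is large enough.

For a fixed $w\in L^2(\mu)$, the variable $Yw(X)$ has mean $\langle f_0,w\rangle$ and variance at most $\|w\|^2$. By Theorem 8, the sample of depth $m$ estimates $\langle f_0,w\rangle$ within $\psi_m\|w\|$, with probability at least $1-e^{-x-m-2}$, where
$$\psi_m=C_12^{m/6}\sqrt{x/n}.$$
Put $\varepsilon_m=2\psi_m/\gamma_m=8C_12^{-m/12}\sqrt{px/n}$. Then $\sum_{l>m}\varepsilon_l\le17\varepsilon_m$.

*Step 3: the procedure.* Going from the leaves to the root, we give each node $v$ of depth $m$ a function $g_v$ and an anchor $s_v\in S_v$, with $\|g_v-s_v\|\le\sum_{l\ge m}\varepsilon_l$. At a leaf, $g_v=s_v$ is the graph aggregate for the complete graph on the group.

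Let $v$ have depth $m<J$, and let its children carry $(g',s')$ and $(g'',s'')$. We drop the index $m$ and put $d=\|g'-g''\|$. By (8), there is $u\in U_v$ with $\|u\|\le1$ and $\langle u,s'-s''\rangle\ge\gamma\|s'-s''\|$. Each child is within $17\varepsilon$ of its anchor, so
$$\langle u,g'-g''\rangle\ge\gamma d-68\varepsilon.\tag{9}$$

Estimate $\langle f_0,u\rangle$ and $\langle f_0,g'-g''\rangle$ from the sample of depth $m$, which is independent of $u,g',g''$. Since $\mu$ is known, substitution gives estimates
$$\beta'\ \text{of}\ \langle f_0-g',u\rangle,\qquad\beta''\ \text{of}\ \langle f_0-g'',u\rangle,\qquad\delta\ \text{of}\ R(g')-R(g'').$$
They satisfy $\beta''-\beta'=\langle u,g'-g''\rangle$ exactly. Define
$$(g_v,s_v)=\begin{cases}(g'+\varepsilon\operatorname{sgn}(\beta')u,\ s')&\text{if }\delta\le\varepsilon(|\beta'|-|\beta''|),\\ (g''+\varepsilon\operatorname{sgn}(\beta'')u,\ s'')&\text{otherwise.}\end{cases}$$
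The output $\tilde f$ is the function at the root. It lies in the model of the leaf that produced its anchor.

*Step 4: the risk.* Suppose that both estimations at $v$ succeed. Then $\beta'$ and $\beta''$ have error at most $\psi$, and $\delta$ has error at most $2\psi d$. By symmetry, consider the first case above. Since $2\psi=\gamma\varepsilon\le\varepsilon$,
$$R(g_v)\le R(g')-2\varepsilon|\beta'|+2\varepsilon^2.$$
We also have $R(g')\le R(g'')+2\psi d+\varepsilon(|\beta'|-|\beta''|)$. Combining these two bounds with (9),
$$R(g_v)\le R(g'')+\gamma\varepsilon d-\varepsilon(|\beta'|+|\beta''|)+2\varepsilon^2\le R(g'')+70\varepsilon^2.$$
Therefore $R(g_v)\le\min\{R(g'),R(g'')\}+70\varepsilon_m^2$.

We need this only along the path from the root to the leaf containing a minimizer of $R$ over $F$. At that leaf, apply Theorem 2 at level $x+1$. The total failure probability is at most $e^{-x-1}+2\sum_{m\ge0}e^{-x-m-2}<e^{-x}$. Outside the failure event,
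$$R(\tilde f)-\min_{f\in F}R(f)\le C\frac{\log M+x}n+70\sum_m\varepsilon_m^2\le C'\frac{\log M+\kappa x}n.\qquad∎$$

## A Tools

### A.1 Results from the literature

**Theorem 4** (Assouad; Bretagnolle and Huber; see Tsybakov, 2009, Chapter 2).

*(a) Let $P_\sigma$, $\sigma\in\{-1,1\}^k$, satisfy $\mathrm{KL}(P_\sigma,P_{\sigma'})\le1/8$ whenever $d_H(\sigma,\sigma')=1$. For every estimator $\hat\sigma$, some $\sigma$ satisfies $\mathbb E_\sigma d_H(\hat\sigma,\sigma)\ge3k/8$. Consequently $P_\sigma(d_H(\hat\sigma,\sigma)\ge k/4)\ge1/6>e^{-2}$.*

*(b) For every event $A$, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. This exceeds $2e^{-x}$ if $x\ge2$ and $\mathrm{KL}(P,Q)\le x/4$.*

**Theorem 5** (Dudley, 1978; Sauer, 1972). *Let $1\le D\le m$. As $w$ ranges over a subspace of $\mathbb R^m$ of dimension at most $D$, the vector $(\operatorname{sgn}w_s)_{s\le m}$ takes at most $(em/D)^D$ values.*

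**Theorem 6** (Gordan's alternative). *Let $E$ be a linear space of functions on a non-empty finite set. Either $E$ contains an everywhere positive function, or all elements of $E$ have mean zero under some common probability measure.*

**Theorem 7** (Dasgupta and Gupta, 2003, Lemma 2.2). *Let $P$ be the projection onto a uniformly random subspace of $\mathbb R^d$ of dimension $\ell<d$. For every unit vector $w$, $\mathbb P(\|Pw\|^2\le\ell/(8d))\le e^{-\ell/2}$.*

**Theorem 8** (Median of means; see Lugosi and Mendelson, 2019). *Let $y\ge1$ and $n\ge Cy$. From $n$ independent copies of a variable with variance at most $s^2$, the mean can be estimated within $Cs\sqrt{y/n}$ with probability at least $1-e^{-y}$.*

### A.2 Two technical lemmas

**Lemma 1.** *Let $1\le k\le2n$, and let $\nu_t^0,\nu_t^+,\nu_t^-$, $t\le k$, be laws of $(X,Y)$. Let $\mathcal G$ be a set of functions. Assume the following.*

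1. *For each $\tau\in\{-1,1\}^k$, some $f_\tau\in F$ has, for every $t$, risk $0$ under $\nu_t^0$ and $\nu_t^{\tau_t}$, and risk $1$ under $\nu_t^{-\tau_t}$.*
2. *For each $t$, every $g\in\mathcal G$ satisfies (3) with respect to $\nu_t^0,\nu_t^+,\nu_t^-$.*

*Then every procedure with values in $\mathcal G$ has residue at least $c\sqrt{(k+x)/n}$.*

*Proof.* For $0<h\le1/2$ and $\sigma\in\{-1,1\}^k$, let
$$\nu_\sigma=\frac1k\sum_{t=1}^k\Big[\frac34\nu_t^0+\frac{1+h\sigma_t}8\nu_t^++\frac{1-h\sigma_t}8\nu_t^-\Big].$$
For $g\in\mathcal G$, choose $\tau_t(g)$ so that $g$ has risk at least $1$ under $\nu_t^{-\tau_t(g)}$. If this is impossible, put $\tau_t(g)=1$. In that case $g$ has risk at least $1/4$ under $\nu_t^0$, and $3/16\ge(1+h)/8$.

In both cases, the integral of the loss of $g$ against the $t$-th bracket is at least $(1-h\sigma_t\tau_t(g))/8$. Since $R(f_\sigma)=(1-h)/8$ under $\nu_\sigma$, we obtain
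$$R(g)-\min_{f\in F}R(f)\ge\frac h{4k}\,d_H(\tau(g),\sigma).$$
The divergence between two mixtures is at most the divergence between their weights, so
$$\mathrm{KL}(\nu_\sigma,\nu_{\sigma'})\le\frac{d_H(\sigma,\sigma')}{4k}\,h\log\frac{1+h}{1-h}\le\frac{h^2}k\,d_H(\sigma,\sigma').$$

First take $h^2=k/(8n)$. Theorem 4(a), applied to $\tau(\tilde f)$, shows that the residue is at least $h/16$.

Next take $h^2=x/(4n)$ and $\sigma=\pm(1,\dots,1)$. Every $\tau$ is at distance at least $k/2$ from one of these two vectors. So Theorem 4(b) shows that the residue is at least $h/8$. ∎

The next bound is classical (Tsybakov, 2003). We include a proof for bounded responses.

**Lemma 2.** *For some dictionary and some known design, every procedure has residue at least $c(\log M)/n$.*

*Proof.* Let $k=\lfloor\log_2M\rfloor$ and $h^2=k/(32n)$, so that $h\le1/2$. Let $X$ be uniform on $\{1,\dots,k\}$, and let $F$ contain the functions $f_\sigma(t)=h\sigma_t$. Under $\nu_\sigma$, take $Y\in\{-1,1\}$ with regression function $f_\sigma$.

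Neighbouring laws have divergence at most $4h^2/k=1/(8n)$. The excess risk of any $g$ is $\|g-f_\sigma\|^2\ge h^2d_H(\operatorname{sgn}g,\sigma)/k$. By Theorem 4(a), the residue is at least $h^2/4$. ∎

## References

Aichholzer, O., Fabila-Monroy, R., Hackl, T., van Kreveld, M., Pilz, A., Ramos, P. and Vogtenhuber, B. (2013). Blocking Delaunay triangulations. *Comput. Geom.* **46**.

Aronov, B., Dulieu, M. and Hurtado, F. (2011). Witness (Delaunay) graphs. *Comput. Geom.* **44**.

Audibert, J.-Y. (2008). Progressive mixture rules are deviation suboptimal. *Adv. Neural Inf. Process. Syst.* **20**.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* **40**.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* **22**.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6**.

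Gaïffas, S. and Lecué, G. (2009). Hyper-sparse optimal aggregation. arXiv:0912.1618.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36**.

Kanade, V., Rebeschini, P. and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

Lecué, G. and Mendelson, S. (2009). Aggregation via empirical risk minimization. *Probab. Theory Related Fields* **145**.

Lecué, G. and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. *Ann. Statist.* **42**.

Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory* **44**.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* **19**.

Mannor, S. and Shamir, O. (2011). From bandits to experts: on the value of side-observations. *Adv. Neural Inf. Process. Syst.* **24**.

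Mendelson, S. (2008). Lower bounds for the empirical minimization algorithm. *IEEE Trans. Inform. Theory* **54**.

Saad, E. M. and Blanchard, G. (2021). Fast rates for prediction with limited expert advice. arXiv:2110.14485.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Lecture Notes in Artificial Intelligence* **2777**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
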